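# Growth Thresholds for Inferring Answers to Two-Sorted Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gasarch and Lee separated the learning of answers from the learning of programs with an operator that stores arbitrary data in a set about which every query can be answered. For queries with addition, their sets grow at least exponentially. We determine how much growth such storage requires in the two-sorted language $L^\star$, which sees the binary digits of the arguments of a function and the order and sums of its values. Let $e$ be computable and nondecreasing. Consider computable operators that store data at a positive constant rate in functions eventually bounded by
$$2^{(\log x)^{e(x)}}.$$
We show that one of them makes all $L^\star$ queries answerable with a bounded number of mindchanges if and only if $e$ is unbounded. The same method gives an exact exponent for sequences with distinct $h$-fold sums. The least growth of such a sequence with a decidable $L^\star$ theory is
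$$2^{\Theta\left((\log x)^{\lfloor \log h\rfloor+1}\right)}.$$

*Key words:* Inductive Inference, Queries, Presburger Arithmetic, Sidon Sequences, Lower Bounds

## 1 Introduction

An experimenter chooses an experiment, described by a finite string of settings, and records a number. She may then ask how sums of the recorded numbers compare as the settings vary. It is possible for all such questions to be answerable even though the record holds data that she cannot predict. Our subject is how large the numbers must be for this to happen.

Gasarch and Lee [10] introduced machines that infer the answers to queries. Their main tool is an operator $\Omega$ that stores any given function in a set, in such a way that each query about the set can be answered from a finite amount of data. They use it to show that answers can be inferable when programs are not, and to lift separations to query inference. For the language $[+,<]$ they pass through a reduction of Gasarch and Hird [9], which confines the set to the powers of 2. The $n$th element is therefore at least exponential in $n$.

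How far can this growth be reduced? We settle the question for a language $L^\star$ that joins the two principal languages of [10]. An argument of the function is read as a finite set of binary digits and is described in the weak form of $[\mathrm{Succ},<]^2$. The values are described in $[+,<]$. For storage at a constant rate and a bounded number of mindchanges, the threshold is quasi-polynomial growth.

Our main result is the lower bound, which makes no assumption about how the operator encodes its data. Its proof uses the digits of the arguments. We do not prove it for $[+,<]$ alone, or for machines with no bound on mindchanges.

Several earlier works are related. Gasarch, Pleszkoch and Solovay [11] used rapidly growing sets to control queries in $[+,<]$. Semenov [17] proved decidability for addition together with functions such as $2^x$ and $x!$. Karimov, Nieuwveld and Ouaknine [13] survey the present state of such problems, and obtain undecidability from sequences that realize every permutation. We also use permutations in this way. The Marcus–Tardos theorem [15] was applied to the logic of ordered structures by Bonnet et al. [3], and our coding of matrices by tuples resembles the pre-coding configurations of Braunfeld and Laskowski [4]. The new ingredient is Theorem 5.3, which counts the orders of magnitude that must occur among higher differences. We know of no earlier bound of this kind. The sources of the tools in our constructions are given where they are used.

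Section 2 fixes the definitions and Section 3 states the results. Section 4 gives a criterion for undecidability, and Section 5 proves the counting theorem. The lower bounds are derived in Section 6 and matched in Section 7. Section 8 lists open problems.

## 2 Notations and Definitions

### 2.1 Standard Notations

We write $\mathbb N=\{0,1,\dots\}$. Logarithms are to base 2, HALT is the halting set, and $\le_m$ is many-one reducibility. A *position* is a power of 2. We identify a natural number with the finite set of positions in its binary expansion. Thus $t\in x$, $S\subseteq x$ and the cardinality $\#x$ make sense for numbers.

A function $F:\mathbb N\to\mathbb N$ is a *$B_h$ sequence* if
$$F(x_1)+\dots+F(x_h)=F(y_1)+\dots+F(y_h)$$
holds only when $y_1,\dots,y_h$ is a rearrangement of $x_1,\dots,x_h$. By padding, it is then $B_{h'}$ for all $h'\le h$. The $B_2$ sequences are the *Sidon sequences*.

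### 2.2 The Query Language

**Definition 2.1** The first order language $L^\star$ has two sorts, each ranging over $\mathbb N$.

a) *Addresses* have all constants, $=$, $+$, $<$ and $\in$.

b) *Values* have all constants, $=$, $+$ and $<$.

c) The symbol $\mathcal F$ maps addresses to values. Nothing else connects the sorts.

A *query* is a sentence of $L^\star$. The set of queries that are true of $F:\mathbb N\to\mathbb N$ is denoted by $\mathrm{Th}(F)$.

An *address formula* is one that mentions no values. Truth of address sentences is decidable [5]. A *linear atom* has one of the forms
$$c_0+\sum_{i=1}^h c_i\mathcal F(x_i)>0,\qquad c_0+\sum_{i=1}^h c_i\mathcal F(x_i)\equiv 0 \pmod q,$$
where the $c_i$ are integers, $q\ge1$, and the $x_i$ are address variables. Linear atoms are expressible in $L^\star$.

### 2.3 Answer Inference and Operators

An *answer inference machine* (AIM) receives a query and reads $F(0),F(1),\dots$ in order. After a finite wait it begins to guess the truth value of the query. A class $\mathcal C$ is in $\mathrm{QAN}_j(L^\star)$ if one AIM reaches the correct answer with at most $j$ mindchanges, for every query and every $F\in\mathcal C$. As in Note 7.8 of [10], $\mathcal C$ may contain noncomputable functions.

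**Lemma 2.2** If $F$ is computable and $\mathrm{HALT}\le_m\mathrm{Th}(F)$, then $\{F\}\notin\mathrm{QAN}_j(L^\star)$ for every $j\in\mathbb N$.

**Proof:** Suppose that an AIM succeeds on $F$ with at most $j$ mindchanges. Consider the statement that program $i$ outputs a nonempty sequence of bits, with at most $j$ changes, whose final value is 0. This is a Boolean combination of $\Sigma_1$ statements. Hence we can compute from $i$ a query $\psi_i$ that is true of $F$ exactly when the statement holds.

By the recursion theorem, some program $i$ outputs the guesses of the AIM on $\psi_i$ and $F$. The final guess is then 0 if and only if $\psi_i$ is true, a contradiction. ■

**Definition 2.3** An *operator* is a total computable map $\Omega:\{0,1\}^\omega\to\mathbb N^\omega$.

a) It *stores $r$ bits in $n$ values* if, whenever $\Omega(A)$ and $\Omega(A')$ agree on $[0,n)$, the sequences $A$ and $A'$ agree on $[0,r)$.

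b) It has *positive rate* if, for some constant $c\ge1$ and all $n$, it stores $\lfloor n/c\rfloor$ bits in $n$ values.

c) It is *pointwise* if $\Omega(A)(x)=g(x,A(x))$, where $g(x,0)\ne g(x,1)$ for all $x$. Such an operator stores $n$ bits in $n$ values.

d) It is *eventually bounded by $b$* if there is an $x_0$ such that $\Omega(A)(x)\le b(x)$ for all $A$ and all $x\ge x_0$.

### 2.4 Tools from Combinatorics and Logic

Let $\pi$ be a permutation of $\{1,\dots,k\}$. A 0/1 matrix with ordered rows and columns *contains* $\pi$ if it has rows $r_1<\dots<r_k$ and columns $s_1<\dots<s_k$ with a 1 in every cell $(r_i,s_{\pi(i)})$. Two linear orders on a $k$-element set *form* $\pi$ if the $i$th element in the first order is the $\pi(i)$th in the second.

**Fact 2.4**

a) (Marcus–Tardos [15]) For each $\pi$ there is a $c$ such that an $a\times b$ matrix not containing $\pi$ has at most $c(a+b)$ ones.

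b) (Product Ramsey theorem [12]) For all $d$ and $s$ there is a $C$ with the following property. Let $I_1,\dots,I_d$ have $C$ elements each. Color with $d$ colors the tuples $(p_1,\dots,p_d)$ in which $p_u$ is a two-element subset of $I_u$. Then there are $s$-element sets $I'_u\subseteq I_u$ all of whose tuples have the same color.

c) (Kővári–Sós–Turán [14]) Fix $\varepsilon>0$ and $R$. If $X$ and $Y$ are sufficiently large finite sets of equal size, every subset of $X\times Y$ of density at least $\varepsilon$ contains a product of two $R$-element sets.

d) (Sauer [16]) Let $\mathcal Z$ be a family of more than $(m+1)^k$ subsets of an $m$-element set. Then some $k$-element set $T$ is *shattered*: every subset of $T$ equals $x\cap T$ for some $x\in\mathcal Z$.

e) (Trakhtenbrot [18]; see also [7]) HALT is many-one reducible to the set of first order sentences that hold in some nonempty finite undirected graph.

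## 3 Technical Summary

### 3.1 Storing Data

**Theorem 3.1** Let $e:\mathbb N\to\mathbb N$ be computable and nondecreasing, and let $b(x)=2^{(\log x)^{e(x)}}$.

a) Suppose that $e$ is bounded. For every operator $\Omega$ of positive rate that is eventually bounded by $b$, there is a computable $A$ such that $\{\Omega(A)\}\notin\mathrm{QAN}_j(L^\star)$ for every $j\in\mathbb N$.

b) Suppose that $e$ is unbounded. There is a pointwise operator $\Omega$, eventually bounded by $b$, such that $\Omega(\{0,1\}^\omega)\in\mathrm{QAN}_0(L^\star)$.

Thus below the threshold the failure occurs on a single computable function, even if the machine is designed for that function. Theorem 6.4 extends part (a) to rates as low as one bit per polylogarithmically many values.

### 3.2 Distinct Sums

**Theorem 3.2** Let $h\ge1$ and $d=\lfloor\log h\rfloor+1$.

a) If $F$ is a $B_h$ sequence and $\mathrm{Th}(F)$ is decidable, then there is a $\gamma>0$ such that
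$$\max_{x<2^m}F(x)\ge 2^{\gamma m^d}\quad\text{for all large }m.$$

b) There is a $B_h$ sequence $F$ such that $\mathrm{Th}(F)$ is decidable and
$$\max_{x<2^m}F(x)<(h+1)^{(m+1)^d}\quad\text{for all }m.$$

For Sidon sequences the least growth is therefore $x^{\Theta(\log x)}$. In particular the greedy Sidon sequence, which is $O(x^3)$, has an undecidable $L^\star$ theory.

## 4 When Do Queries Encode the Halting Problem?

A *segment of order $m$* is a function $f:[0,2^m)\to\mathbb N$. A *restricted formula* is built from atomic address formulas and linear atoms, using Boolean connectives and address quantifiers. We evaluate it in a segment by letting all variables range over $[0,2^m)$. This evaluation is effective. Throughout Sections 4 to 6, definability in a segment refers to restricted formulas.

**Definition 4.1**

a) A *scheme* is a triple of restricted formulas $\alpha(\vec u;\vec z)$, $\beta(\vec v;\vec z)$, $\rho(\vec u,\vec v;\vec z)$.

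b) Given a segment and parameters $\vec z$, the scheme *defines* a 0/1 matrix. Its rows are the tuples satisfying $\alpha$, its columns are those satisfying $\beta$, and its entries are given by $\rho$. Here matrices are taken up to renaming rows and columns.

c) A sequence of segments $f_1,f_2,\dots$ is *tame* if, for every scheme, some nonempty finite matrix is defined by the scheme in only finitely many of the $f_i$.

**Lemma 4.2** Suppose that a single scheme defines each nonempty finite matrix in some initial segment of $F$. Then $\mathrm{HALT}\le_m\mathrm{Th}(F)$.

**Proof:** A matrix determines a graph on its rows: two distinct rows are adjacent if some column has a 1 in both. Every nonempty finite graph arises in this way.

Given a sentence $\psi$ about graphs, write a query asserting that, for some power of two $n$ and some parameters below $n$, the scheme defines in $F\restriction[0,n)$ a matrix whose graph is nonempty and satisfies $\psi$. This query is true if and only if $\psi$ holds in a nonempty finite graph. Apply Fact 2.4(e). ■

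**Lemma 4.3** Let $(f_i)$ be tame. Fix restricted formulas with parameters that define a set and two binary relations on it. There is a permutation $\pi$ such that, for all large $i$, no parameters in $f_i$ make these relations two linear orders forming $\pi$.

**Proof:** Represent a nonempty $k_1\times k_2$ matrix by the following points in the plane, no two on a horizontal or vertical line.

- Row markers have horizontal coordinates $1,\dots,k_1$ and negative heights.
- Column markers have heights $1,\dots,k_2$ and negative horizontal coordinates.
- For each cell $(r,s)$ holding a 1, there is a point in $(r,r+1)\times(s,s+1)$.

The two coordinate orders form a permutation, from which fixed first order formulas recover the matrix. As parameters they use the leftmost row marker and the lowest column marker. The column markers are the points to the left of the former, and the row markers are the points below the latter. A cell holds a 1 exactly when its markers are the nearest row marker to the left of, and the nearest column marker below, some non-marker.

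Composing these formulas with the given ones yields a scheme. Choose a matrix that this scheme defines in only finitely many $f_i$, and let $\pi$ represent it. ■

## 5 Counting Scales

The *scale* of a nonzero integer $z$ is $\lfloor\log|z|\rfloor$.

**Lemma 5.1** If the nonzero differences of a finite set of integers have at most $s$ scales, then the set has at most $2^s$ elements.

**Proof:** This is clear if there are no nonzero differences. Otherwise let $j$ be the largest scale. The set is covered by two half-open intervals of length $2^j$, and scale $j$ does not occur within either one. Use induction on $s$. ■

**Definition 5.2** Let $d\ge1$. A *$d$-dimensional array of side $N$* in a segment of order $m$ consists of disjoint sets $T_1,\dots,T_d$, each containing $N$ positions below $2^m$, and a function $H:T_1\times\dots\times T_d\to\mathbb Z$. For a tuple $p=(p_1,\dots,p_d)$ of two-element sets $p_u\subseteq T_u$, put
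$$\delta(p)=\sum_{\vec t\in p_1\times\dots\times p_d}(-1)^{\#\{u\,:\,t_u=\min p_u\}}H(\vec t).$$

a) The array is *nondegenerate* if $\delta(p)\ne0$ for all $p$. The *scale of $p$* is then the scale of $\delta(p)$.

b) A sequence of arrays in segments $f_i$ is *uniform* if the relations $|\delta(p)|<|\delta(p')|$ and $|\delta(p)|\le2|\delta(p')|$ are defined by restricted formulas independent of $i$. The parameters may depend on $i$.

**Theorem 5.3** Suppose that a tame sequence $(f_i)$ carries a uniform sequence of nondegenerate $d$-dimensional arrays, with sides $N_i\to\infty$. Then there is a $\gamma>0$ such that, for all large $i$, the numbers $\delta(p)$ have at least $\gamma N_i^d$ different scales.

**Proof:** We suppress $i$ and take it to be large. Constants do not depend on $i$, and "definable" means definable with parameters by a formula independent of $i$.

Call $p$ and $p'$ *close* if each of $|\delta(p)|$ and $|\delta(p')|$ is at most twice the other. Closeness is definable. Tuples of equal scale are close, and the scales of close tuples differ by at most 1.

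We will find many tuples among which each scale occurs a bounded number of times. We first achieve this along lines, and then in one more dimension at a time.

*Step 1: a bound in one direction.* Fix a direction $u$ and pairs $p_v$ for $v\ne u$. Then
$$\delta(p)=g(\max p_u)-g(\min p_u)$$
for a function $g:T_u\to\mathbb Z$. By nondegeneracy, $g$ is injective.

Consider pairs $\{a_r,b_r\}\subseteq T_u$ with $a_1<b_1<\dots<a_k<b_k$. Whatever $k$ is, this family is specified by the two addresses $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$. Its orderings by position and by $|g(b_r)-g(a_r)|$ are definable. By Lemma 4.3 there is a permutation $\pi_u$ that they never form, for any choice of the $p_v$.

Now take any disjoint intervals of $T_u$, which we call *blocks*. Form a matrix with the blocks as rows and the scales as columns, both in increasing order. Enter a 1 when some pair within the block has that scale. This matrix does not contain $\pi_u$. By Fact 2.4(a) there is an integer $c\ge1$, independent of $u$, the $p_v$ and the blocks, such that
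$$\text{any } a \text{ rows and } b \text{ columns meet in at most } c(a+b) \text{ ones.}\tag{1}$$

*Step 2: lines.* Let $C$ be given by Fact 2.4(b) for $d$ and $s=2^{2c}$. Divide each $T_u$ into $\mu=\lfloor N/C\rfloor$ blocks of $C$ consecutive elements, discarding the remainder. Let $P_u$ be the set of pairs that lie within a block, and let $P=P_1\times\dots\times P_d$. Then $\#P_u\le C^2\mu$.

Given $T_u$, any subset of $P_u$ can be specified by $C-1$ addresses. The $r$th address lists the lower ends of those pairs whose upper end is $r$ steps further along $T_u$. So subsets of $P_u$ may serve as parameters.

For $U\subseteq\{1,\dots,d\}$, a *$U$-flat* is a subset of $P$ obtained by fixing the coordinates outside $U$. Its dimension is $\#U$. A *line* is a flat of dimension 1. Put $K_1=6dC^{2d}$, and define
$$Q_1=\{p\in P:\text{ each line through } p \text{ has at most } K_1 \text{ tuples close to } p\}.$$
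This set is definable. We show that $\#Q_1\ge\mu^d/2$.

A scale $s$ is *crowded* on a line if more than $K_1$ tuples of the line have scales in $\{s-1,s,s+1\}$. A line has at most $3C^2\mu/K_1$ crowded scales. A block in the direction of a line is *bad* for the line if its pairs give at least $2c$ crowded scales. If a line has $a$ bad blocks and $b$ crowded scales, then (1) gives $2ca\le c(a+b)$. Hence $a\le b$.

A *box* is a choice of one block in each direction. A line together with a bad block determines a box, which we call *spoiled*. The number of spoiled boxes is at most
$$d\,(C^2\mu)^{d-1}\cdot 3C^2\mu/K_1=\mu^d/2.$$

Suppose that a box contains no tuple of $Q_1$. Color each of its tuples by a direction in which its scale is crowded. By the choice of $C$, there are subsets of the blocks, of size $2^{2c}$, on which the color is a constant $u$. Fix pairs from these subsets in the other directions. By Lemma 5.1 and the injectivity of $g$, the subset in direction $u$ gives at least $2c$ scales. All of them are crowded on this line, so the box is spoiled. Thus at least $\mu^d/2$ boxes meet $Q_1$.

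*Step 3: higher dimensions.* We construct, for $1\le j\le d$, a definable set $Q_j\subseteq P$ and a constant $K_j$ such that

- $\#Q_j\ge\mu^d/2^j$, and
- each flat of dimension at most $j$ has at most $K_j$ members of $Q_j$ of any one scale.

Step 2 does this for $j=1$. Let $j\ge2$, and write $Q=Q_{j-1}$ and $K=K_{j-1}$. For $\#U=j$, let $W(U,K')$ be the set of $p\in Q$ whose $U$-flat has more than $K'$ members of $Q$ close to $p$.

*Claim.* For each such $U$ there is a $K'$ such that $\#W(U,K')\le\mu^d/4^d$ for all large $i$.

Granting the claim, let $K_j$ be the largest of these constants, and remove all the sets $W(U,K_j)$ from $Q$. At most $2^d\mu^d/4^d\le\mu^d/2^j$ tuples are removed. The remaining set $Q_j$ is definable and has both properties.

Suppose that the claim fails for $U$. Fix distinct $u,v\in U$ and consider the following scheme. In addition to the parameters defining $Q$ and closeness, it takes a tuple $p^0\in P$ and sets
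$$X\subseteq P_u,\qquad Y\subseteq P_v,\qquad Z_\ell\subseteq P_\ell\quad(\ell\in U).$$
Let $\Phi$ be the $U$-flat through $p^0$. The rows are $X$ and the columns are $Y$. We identify a cell with the tuple obtained by substituting its row and column into $p^0$. A cell holds a 1 if it is close to some $z\in Q\cap\Phi$ such that $z_\ell\in Z_\ell$ for all $\ell\in U$.

This scheme does not involve $K'$. We contradict tameness by showing that it defines every nonempty finite matrix in infinitely many $f_i$.

Take a matrix with at most $k$ rows and at most $k$ columns. Put
$$R=5Kk^4+1,\qquad K'=9K^2k^{2d+2}.$$
For infinitely many $i$, the set $W=W(U,K')$ has density at least $(4C^2)^{-d}$ in $P$, and hence in some $\{u,v\}$-flat. Choose $p^0$ in that flat. For large such $i$, Fact 2.4(c) gives an $R\times R$ product inside $W$ in this flat.

Choose the required rows and columns independently and uniformly from the two sides of this product. Two different cells of the matrix differ in their row index or their column index. Fix all choices except the corresponding row or column of the first cell. That cell is then uniform over $R$ members of $Q$ on a line. At most $5K$ of these have a scale within 2 of the scale of the second cell. Since $5Kk^4<R$, we can choose $X$ and $Y$ so that the scales of different cells differ by at least 3. In particular, the chosen rows and columns are distinct, and no tuple is close to two cells.

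For each cell $\eta$ that should hold a 1, choose $z^\eta$ uniformly from the members of $Q\cap\Phi$ close to $\eta$. There are more than $K'$ of these, because $\eta\in W$. Make the choices independently, and let $Z_\ell$ consist of the coordinates $z^\eta_\ell$. Then every such $\eta$ receives a 1.

Suppose that a cell $\xi$ which should hold a 0 receives a 1, with witness $z$. For each $\ell\in U$ choose a cell $\eta(\ell)$ with $z_\ell=z^{\eta(\ell)}_\ell$. The map $\ell\mapsto\eta(\ell)$ is not constant, since no tuple is close to two cells.

We bound the probability of this event for a fixed $\xi$ and a fixed nonconstant map. Let $\eta$ be a value of the map and $V$ its preimage. Both $V$ and $U\setminus V$ have fewer than $j$ elements. Fix all random choices except $z^\eta$.

- The tuple $z$ lies in a known $V$-flat, belongs to $Q$, and is close to $\xi$. This leaves at most $3K$ possibilities for $z$.
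- Given $z$, the tuple $z^\eta$ lies in a known $(U\setminus V)$-flat, belongs to $Q$, and is close to $\eta$. This leaves at most $3K$ possibilities for $z^\eta$.

The probability is therefore less than $9K^2/K'$. There are at most $k^{2d+2}$ choices of $\xi$ and the map, so the total probability of an error is less than 1. Some choice defines exactly the given matrix. This proves the claim.

*Step 4: conclusion.* The whole of $P$ is a flat of dimension $d$. Hence the members of $Q_d$ have at least $\mu^d/(2^dK_d)$ different scales. ■

## 6 The Lower Bounds

### 6.1 Distinct Sums

**Proof of Theorem 3.2(a):** By Lemma 4.2, the sequence of segments $F\restriction[0,2^m)$ is tame. In the segment of order $m$, choose disjoint sets $T_1,\dots,T_d$ of $\lfloor m/d\rfloor$ positions each, and put
$$H(t_1,\dots,t_d)=F(t_1+\dots+t_d).$$
These arrays are uniform. Each $\delta(p)$ is the difference of two sums of $2^{d-1}\le h$ values, and all $2^d$ addresses involved are distinct. So the arrays are nondegenerate.

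By Theorem 5.3, for some $\gamma'>0$ and all large $m$, some $\delta(p)$ has scale at least $\gamma' m^d$. The result follows because $|\delta(p)|\le2^{d-1}\max_{x<2^m}F(x)$. ■

### 6.2 Arbitrary Operators

The output of an operator may satisfy many linear relations. We therefore look for independence among short runs of consecutive values.

Fix an integer $D\ge1$ and put $d=4D+5$.

**Definition 6.1** Let $f$ be a segment of order $m$ with values below $2^{m^D}$, and put $w=m^{D+2}$.

a) For $0\le x\le2^m-w$, the *window at $x$* is the vector $(f(x),\dots,f(x+w-1))$.

b) Such an $x$ is *old* if its window is a sum, with signs $\pm$, of $2^d-1$ windows at addresses smaller than $x$. Otherwise $x$ is *new*.

c) The segment is *rich* if it has more than $2^{m/2}$ new addresses, and *poor* otherwise.

**Lemma 6.2** The number of poor segments of order $m$ is $2^{O(2^m/m^{D+1})}$.

**Proof:** For each multiple $x$ of $w$ with $x\le 2^m-w$, record whether it is old or new. If it is old, record the signs and addresses in one representation of its window. This takes $O(m)$ bits. If it is new, record the window, using $wm^D$ bits. Also record the fewer than $w$ values left at the end.

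These data determine the segment from left to right. Indeed, in an old window $f(x+r)$ is a signed sum of values $f(x'+r)$ with $x'<x$. The description has length
$$O(m2^m/w)+(2^{m/2}+1)\,wm^D=O(2^m/m^{D+1}).\qquad■$$

**Lemma 6.3** No sequence of rich segments whose orders tend to infinity is tame.

**Proof:** Let $f$ be rich of large order $m$, and put $N=\lfloor\sqrt m\rfloor$. Then $(m+1)^{dN}<2^{m/2}$. By Fact 2.4(d), the new addresses shatter a set $T$ of $dN$ positions. Split $T$ into sets $T_1,\dots,T_d$ of size $N$.

For $\vec t\in T_1\times\dots\times T_d$, let $x(\vec t)$ be the least new address whose intersection with $T$ is $\{t_1,\dots,t_d\}$. This map is injective, and a fixed formula defines it from the parameters $w$ and $T$. Put $B=2^{m^D+d+2}$ and
$$H(\vec t)=\sum_{r<w}f(x(\vec t)+r)\,B^r .$$

Consider an integer combination of values of $H$ whose coefficients have absolute values summing to at most $3\cdot2^d$. After collecting terms, the coefficient of each $B^r$ has absolute value at most $B-1$. So the combination vanishes only if all these coefficients vanish. Otherwise its sign is that of the nonzero coefficient with the largest $r$. A restricted formula can express this by quantifying over $r<w$.

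This applies to $\delta(p)$, $\delta(p)\pm\delta(p')$ and $\delta(p)\pm2\delta(p')$. Hence the arrays are uniform. If $\delta(p)=0$, then a signed sum of the windows at $2^d$ distinct new addresses vanishes. The largest of these addresses would be old. Hence the arrays are nondegenerate.

Finally, $|\delta(p)|<B^w$, so only $O(m^{2D+2})$ scales occur. But $N^d$ has order $m^{2D+5/2}$. By Theorem 5.3 the sequence is not tame. ■

**Theorem 6.4** Let $\Omega$ be an operator and $D\ge1$ an integer. Suppose that for infinitely many $m$ both of the following hold.

1. $\Omega(A)(x)<2^{m^D}$ for all $A$ and all $x<2^m$.
2. $\Omega$ stores at least $2^m/m^D$ bits in $2^m$ values.

Then $\mathrm{HALT}\le_m\mathrm{Th}(\Omega(A))$ for some computable $A$.

**Proof:** Say that a segment *occurs above* a binary string $\sigma$ if it is an initial segment of $\Omega(A)$ for some $A$ extending $\sigma$. For large $m$ satisfying the hypotheses, at least $2^{2^m/m^D-|\sigma|}$ segments of order $m$ occur above $\sigma$. By Lemma 6.2, rich segments of arbitrarily large order occur above every $\sigma$.

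Call a scheme *dense above $\sigma$* if, for each extension $\tau$ of $\sigma$, it defines each nonempty finite matrix in some segment occurring above $\tau$. We show that some scheme is dense above some string.

Suppose not, and list the schemes as $\Theta_1,\Theta_2,\dots$. We can choose strings $\sigma_1\preceq\sigma_2\preceq\cdots$ and nonempty matrices $E_1,E_2,\dots$ such that $\Theta_i$ defines $E_i$ in no segment occurring above $\sigma_i$. Let $f_i$ be a rich segment of order at least $i$ occurring above $\sigma_i$. Then $\Theta_i$ defines $E_i$ in none of $f_i,f_{i+1},\dots$. So $(f_i)$ is tame, contrary to Lemma 6.3.

Fix a scheme $\Theta$ that is dense above a string $\sigma$, and an effective list of the nonempty finite matrices.

*Construction of $A$*

Begin with $\sigma$. At stage $s$, search for a proper extension of the current string from which $\Omega$ computes a segment in which $\Theta$ defines the $s$th matrix. Make this extension the current string.

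*End of Construction*

Each search ends, by density and the continuity of $\Omega$. So $A$ is computable, and Lemma 4.2 applies to $\Omega(A)$. ■

**Proof of Theorem 3.1(a):** Choose an integer $D$ greater than every value of $e$. By compactness, the values of $\Omega(A)$ at the finitely many exceptional addresses are bounded independently of $A$. So both hypotheses of Theorem 6.4 hold for all large $m$. Apply that theorem and Lemma 2.2. ■

## 7 Attaining the Bounds

### 7.1 Two Lemmas

The first lemma is Cooper's elimination procedure [6], carried out in the presence of address quantifiers. Related arguments appear in [17] and in the collapse theorems of Benedikt and Libkin [1].

**Lemma 7.1** Every query can be effectively converted into a sentence, equivalent for all $F$, that is built from atomic address formulas and linear atoms using only Boolean connectives and address quantifiers.

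**Proof:** By introducing address variables, we may assume that $\mathcal F$ is applied only to variables. Let value variables range over $\mathbb Z$, adding conditions that they be nonnegative. Allow inequalities and congruences between integer linear combinations of $1$, value variables and terms $\mathcal F(x)$. It suffices to eliminate $y$ from $(\exists y)\psi$, where $\psi$ has no value quantifiers.

Multiply the atoms, including their moduli, by positive integers so that $y$ occurs only as $\pm ly$ for one $l\ge1$. Rename $ly$ as $y$ and add the condition $l\mid y$. Every inequality involving $y$ now reads $y<s$ or $y>s$, where $s$ does not involve $y$. List these terms $s$, together with the term $0$. Let $q$ be a common multiple of the moduli.

Fix $F$ and the other value variables. Let $V\subseteq\mathbb Z$ be the set of all values of the listed terms, under all assignments to their address variables. If the distance from $y$ to $V$ exceeds $q$, move $y$ by $q$ toward a nearest point of $V$. This changes the truth of no atom under any assignment of addresses. So if $\psi$ has a solution, it has one within distance $q$ of $V$. Therefore $(\exists y)\psi$ is equivalent to
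$$\bigvee_s\ \bigvee_{|r|\le q}(\exists\vec x')\ \psi[y:=s(\vec x')+r],$$
where $s(\vec x')$ is $s$ with fresh address variables. ■

The second lemma is due to Frankl and Pach [8]. We include its short proof.

**Lemma 7.2** Let $c$ be a nonzero integer function on addresses, with finite support. Suppose that $\sum_{x\supseteq S}c(x)=0$ whenever $\#S\le d$. Then the support has at least $2^{d+1}$ elements.

**Proof:** Taking $S=\emptyset$ shows that the support has at least two elements, which settles $d=0$. For $d\ge1$, choose a position $t$ that belongs to some but not all members of the support. Let $c_1$ agree with $c$ on the addresses containing $t$ and vanish elsewhere. The hypothesis for the sets $S\cup\{t\}$ shows that $c_1$ satisfies the hypothesis for $d-1$. Hence so does $c-c_1$. Both are nonzero and their supports are disjoint, so induction applies. ■

### 7.2 Distinct Sums

**Proof of Theorem 3.2(b):** Let $S_0<S_1<\cdots$ list the addresses with at most $d$ elements. Put $B=h+1$ and
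$$F(x)=\sum_{r\,:\,S_r\subseteq x}B^r .$$
At most $(m+1)^d$ of the $S_r$ lie below $2^m$. This gives the bound on $F$.

No carries occur when $h$ values of $F$ are added in base $B$. Suppose that two such sums are equal, and let $c(x)$ be the difference between the multiplicities of $x$ in the two lists of arguments. Comparing digits gives $\sum_{x\supseteq S}c(x)=0$ whenever $\#S\le d$. The support of $c$ has at most $2h<2^{d+1}$ elements, so $c=0$ by Lemma 7.2. Thus $F$ is a $B_h$ sequence.

By Lemma 7.1, it remains to translate each linear atom effectively into an address formula. We have
$$c_0+\sum_i c_iF(x_i)=c_0+\sum_r\kappa(S_r)B^r,\qquad \kappa(S)=\sum_{i\,:\,S\subseteq x_i}c_i .$$
The numbers $\kappa(S)$ lie in a fixed finite set. They vanish for $S\ge t$, where $t$ is any position exceeding all the $x_i$.

A finite automaton reading $\kappa(S_0),\kappa(S_1),\dots$, for $S_r<t$, decides the atom. For an inequality, it performs the addition in base $B$ with initial carry $c_0$. It remembers the carry, which stays bounded, and whether a nonzero digit has appeared. For a congruence, it remembers $B^r$ and the partial sum modulo $q$. Thus we need to define a product in the finite monoid of transitions of this automaton.

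We use an induction familiar from polyregular functions [2]. Let $\lambda(S,\vec z)$ be any function into a finite monoid that is defined by address formulas. We claim that, for a position $t$, the product
$$\prod_{S<t,\ \#S\le d}\lambda(S,\vec z),$$
taken in increasing order of $S$, is effectively definable from $t$ and $\vec z$. For $d=0$ it is $\lambda(\emptyset,\vec z)$. For $d\ge1$ it equals
$$\lambda(\emptyset,\vec z)\prod_{\text{positions }t'<t}\Bigl(\prod_{S<t',\ \#S\le d-1}\lambda(S\cup\{t'\},\vec z)\Bigr).$$
The inner products are definable by induction. To define the outer product, quantify over one address for each monoid element, listing the positions at which the partial product equals that element. Then check the initial value and each successive step. This proves the claim, and so $\mathrm{Th}(F)$ is decidable. ■

### 7.3 The Operator

We now let the degree $d$ increase slowly, and give small sets $S$ greater weight than large ones. The data are placed below all these weights.

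**Proof of Theorem 3.1(b):** The *length* of an address $x$ is the least $m$ with $x<2^m$.

*Construction of $\Omega$*

Put
$$d(m)=\max\{1,\lfloor(e(m)-8)/2\rfloor\},\qquad B_m=(m+2)!.$$
A *feature* is a pair $(m,S)$ with $S<2^m$ and $\#S\le d(m)$. Order the features by increasing $m$, then by *decreasing* $\#S$, and then by increasing $S$. Number them $2,3,4,\dots$ in this order. If $(m,S)$ has number $n$, its *weight* is $W(m,S)=B_m^n$. For $x$ of length $m$, define
$$\Omega(A)(x)=A(x)B_m+\sum_{S\subseteq x,\ \#S\le d(m)}W(m,S).$$

*End of Construction*

This operator is pointwise. At most $(m+1)^{d(m)+1}$ features have first coordinate at most $m$, and $\log B_m\le(m+2)^2$. So for all large $x$, of length $m$, and all $A$,
$$\log\Omega(A)(x)\le(m+2)^{d(m)+4}\le(\log x)^{2d(m)+8}\le(\log x)^{e(x)}.$$

Let $F=\Omega(A)$. Consider a linear atom with $h$ terms and modulus $q$, taking $q=1$ for an inequality. Put $\Lambda=\sum_{i=0}^h|c_i|$. Compute $m_0$ such that
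$$d(m_0)\ge h,\qquad m_0\ge q,\qquad B_{m_0}>2\Lambda.$$
We translate the atom into an address formula, using only the table $F\restriction[0,2^{m_0})$.

Every value outside this table is divisible by $q$. This handles congruences.

For an inequality, distinguish cases according to which of the $x_i$ are equal. In each case, combine equal terms and delete those with coefficient zero. If all remaining addresses are below $2^{m_0}$, the table decides the atom. Otherwise let $m>m_0$ be their greatest length. Let $\kappa(S)$ be the sum of the coefficients of the remaining addresses that have length $m$ and contain $S$.

By Lemma 7.2, $\kappa(S)\ne0$ for some $S$ with $\#S\le h\le d(m)$. Among the sets of least cardinality with $\kappa(S)\neq0$, let $S^*$ be the numerically greatest. Then $(m,S^*)$ is the last feature with a nonzero coefficient in the linear form.

Write its weight as $B_m^n$. In any one of the remaining values, the earlier features and the data term contribute at most
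$$B_m+\dots+B_m^{n-1}\le2B_m^{n-1}.$$
So the linear form, including $c_0$, differs from $\kappa(S^*)B_m^n$ by at most $2\Lambda B_m^{n-1}<B_m^n$. Its sign is therefore the sign of $\kappa(S^*)$. An address formula can compare lengths and examine all sets with at most $h$ elements. It can therefore find $S^*$ and this sign.

The AIM now proceeds as follows. It applies Lemma 7.1 to the query and computes an $m_0$ that serves for all the resulting atoms. It reads the first $2^{m_0}$ values, translates the query into an address sentence, and decides that sentence. Its first guess is correct. ■

**Note 7.3**

a) In this construction, distinct pairs $(x,A(x))$ give distinct values. Also, every $[+,<]$ query about the range of $F$ is an $L^\star$ query about $F$. So taking ranges gives a set-valued operator for the language $[+,<]$ of [10], with no mindchanges.

b) By Lemma 7.1, $\mathrm{Th}(F)$ is decidable whenever the linear atoms about $F$ can be effectively translated into finite automata reading the binary expansions of the arguments. Our lower bounds therefore also apply to any construction for $[+,<]$ whose enumerating functions admit such a translation.

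## 8 Open Problems

**Queries without addresses:** Suppose that the $[+,<]$ theory of the range of an increasing $B_h$ sequence is decidable. Does the bound of Theorem 3.2(a) still hold? Our proof would need a substitute for the subsets of positions that addresses provide.

**Unbounded mindchanges:** Is there a quasi-polynomially bounded operator of positive rate whose answers in $L^\star$ can be inferred in the limit? Theorem 6.4 shows only that some computable output has a theory at least as hard as HALT.

**Lower rates:** Does Theorem 6.4 remain true if the operator stores only $2^{m^\varepsilon}$ bits in $2^m$ values, for a fixed $\varepsilon$ with $0<\varepsilon<1$?

## References

[1] M. Benedikt and L. Libkin. Relational queries over interpreted structures. *Journal of the ACM*, 47:644–680, 2000.

[2] M. Bojańczyk. Polyregular functions. arXiv:1810.08760, 2018.

[3] É. Bonnet, U. Giocanti, P. Ossona de Mendez, P. Simon, S. Thomassé, and S. Toruńczyk. Twin-width IV: Ordered graphs and matrices. *Journal of the ACM*, 71(3), 2024.

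[4] S. Braunfeld and M. C. Laskowski. Characterizations of monadic NIP. *Transactions of the AMS, Series B*, 8:948–970, 2021.

[5] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6:66–92, 1960.

[6] D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence*, 7:91–99, 1972.

[7] H.-D. Ebbinghaus and J. Flum. *Finite Model Theory*. Springer, second edition, 1999.

[8] P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4:21–23, 1983.

[9] W. Gasarch and G. Hird. Automata techniques for query inference machines. *Annals of Pure and Applied Logic*, 117, 2002.

[10] W. Gasarch and A. C. Y. Lee. Inferring answers to queries. *Journal of Computer and System Sciences*, 74:490–512, 2008.

[11] W. Gasarch, M. Pleszkoch, and R. Solovay. Learning via queries in $[+,<]$. *Journal of Symbolic Logic*, 57, 1992.

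[12] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

[13] T. Karimov, J. Nieuwveld, and J. Ouaknine. Rich sequences and decidability of arithmetic theories. arXiv:2609.20415, 2026.

[14] T. Kővári, V. T. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

[15] A. Marcus and G. Tardos. Excluded permutation matrices and the Stanley–Wilf conjecture. *Journal of Combinatorial Theory, Series A*, 107:153–160, 2004.

[16] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[17] A. L. Semenov. Logical theories of one-place functions on the set of natural numbers. *Mathematics of the USSR-Izvestiya*, 22:587–618, 1984.

[18] B. A. Trakhtenbrot. The impossibility of an algorithm for the decidability problem on finite classes. *Doklady Akademii Nauk SSSR*, 70:569–572, 1950.
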